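\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{dfn}[theorem]{Definition}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\HOM}{\mathrm{HOM}}

\begin{document}
\title{Every Finite-Template CSP Is Equivalent to\\ Homomorphism to a Two-Coloured Oriented Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every finite relational structure $\A$ we construct an oriented tree with red and blue arcs whose homomorphism problem is equivalent to $\CSP(\A)$ under logspace Turing reductions. We also construct an uncoloured digraph with this property that is an oriented tree plus one vertex, and hence is planar and has treewidth at most two. Both targets have weak near unanimity polymorphisms of exactly the same arities $k\ge3$ as the core of $\A$, and both have bounded width exactly when $\A$ does. In particular, they can express linear equations over any prime field while remaining tractable. So Bul\'in's conjecture, that oriented trees with a weak near unanimity polymorphism have bounded width, becomes false if a second colour or one further vertex is allowed. We also show that the degree of the targets cannot be bounded.
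\end{abstract}

\section{Introduction}

A \emph{homomorphism} between digraphs is a map of the vertices that sends arcs to arcs. If the arcs are coloured, it must also preserve their colours. For a fixed target $H$, the problem $\HOM(H)$ asks whether an input $G$ has a homomorphism to $H$. The same question for a fixed finite relational structure $\A$ is the \emph{constraint satisfaction problem} $\CSP(\A)$. This problem depends only on the \emph{core} of $\A$, its smallest retract. It has \emph{bounded width} if some fixed level of local consistency checking decides it.

A \emph{polymorphism} of $\A$ is a homomorphism $\phi:\A^k\to\A$. It is \emph{idempotent} if $\phi(x,\dots,x)=x$. It is a \emph{weak near unanimity} polymorphism (WNU) if, in addition,
\[
\phi(y,x,\dots,x)=\phi(x,y,\dots,x)=\dots=\phi(x,\dots,x,y).
\]
Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk} proved the dichotomy conjecture of Feder and Vardi \cite{FV}: $\CSP(\A)$ is in P if the core of $\A$ has a WNU, and is NP-complete otherwise.

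Feder and Vardi showed that digraph targets already express every CSP up to polynomial-time equivalence. Bul\'in, Deli\'c, Jackson and Niven \cite{BDJN} refined this to a logspace equivalence that preserves most of the relevant polymorphisms. For undirected graphs with two edge colours, a polynomial-time equivalence is given in \cite{BFHN}. Feder, Kinne, Murali and Rafiey \cite{FKMR} proposed to attack the digraph case combinatorially, by pair consistency, deletion of values, and a final call to an algorithm for Maltsev constraints, which generalize linear equations. Willard \cite{Willard} refuted the deletion rule in the early versions of that proposal. Nothing below depends on its correctness.

The proposal raises a structural question: \emph{what must a tractable target look like for consistency checking to fail, so that linear algebra is needed?} Willard's examples and the test targets of \cite[Section 2.2]{FKMR} come from the construction of \cite{BDJN}. They are subdivisions of the complete bipartite graph between the elements and the tuples of a relation, and their treewidth grows with the structure that they encode.

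At the other extreme, the evidence suggests that trees are too simple for linear algebra. Some oriented trees are NP-complete \cite{GWW}. But special triads \cite{BKMN}, special polyads \cite{BB} and special trees \cite{Bulin} have bounded width whenever they have a WNU. Bul\'in \cite{Bulin} conjectured the same for all oriented trees; see \cite{BBSW} for a computational study. We show that a second colour, or a single further vertex, is enough to express every CSP.

\begin{dfn}\label{def:rep}
A finite structure $\B$ \emph{represents} a finite structure $\A$ if
\begin{enumerate}[(i)]
\item $\CSP(\B)$ and $\CSP(\A)$ are equivalent under logspace Turing reductions;
\item for every $k\ge3$, $\B$ has a $k$-ary WNU if and only if the core of $\A$ has one;
\item $\CSP(\B)$ has bounded width if and only if $\CSP(\A)$ has.
\end{enumerate}
\end{dfn}

Polynomial-time equivalence alone would follow from the dichotomy theorem. The point of the definition is that it separates the tractable problems from one another. Our main result is the following.

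\begin{theorem}\label{thm:tree}
Every finite relational structure is represented by an oriented tree in which each arc has exactly one of two colours.
\end{theorem}

\begin{theorem}\label{thm:digraph}
Every finite relational structure is represented by an uncoloured digraph $H$ with a vertex $c$ such that $H-c$ is an oriented tree. In particular, $H$ is planar and has treewidth at most two.
\end{theorem}

\begin{corollary}\label{cor:linear}
For every prime $p$ there are a two-coloured oriented tree and a planar digraph of treewidth two whose homomorphism problems are logspace Turing equivalent to solving linear equations over $\Z_p$. These problems are in P and do not have bounded width. Each target has a WNU of arity $k\ge3$ exactly when $p$ does not divide $k$.
\end{corollary}

Thus the classification of CSPs up to logspace Turing equivalence reduces to two-coloured trees. If Bul\'in's conjecture holds, neither the second colour nor the extra vertex can be removed. Our targets have vertices of large degree, and the next theorem shows that this is unavoidable.

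\begin{theorem}\label{thm:degree}
Let $\B$ be a finite structure with binary relations, in each of which all in-degrees and out-degrees are at most $\Delta$. If $\B$ has a WNU, then it has a WNU of every arity $k\ge3$ whose prime factors all exceed $\Delta$. Hence any target as in Corollary \ref{cor:linear} has a vertex of degree at least $p$.
\end{theorem}

The gain over \cite{BDJN} is in the shape of the target. That paper gives many-one reductions and preserves more identities than we claim here. Our targets are also at least exponentially larger than $\A$.

\paragraph{Very High Level View}
A target with cycles can contain many disjoint paths that carry the tuples of a relation to the places where their coordinates are read. In a tree these paths must overlap. We therefore regard the tuples as agents that use the tree at different times, while all of them follow the same word of colours. Two rules keep the polymorphisms alive. No pair of positions is occupied twice, and at every step all agents but one are on stretches where they cannot leave the prescribed route. An operation on the agents then extends to a polymorphism of the tree.

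The difficulty is to find a word and a tree that obey both rules. An agent cannot simply stand still, since pairs would repeat. While one agent travels, the others advance along new paths, and they must later undo this advance without all turning back together. We solve this by a recursion on words of the form $u\,o_1o_2\,\overline u$, where $\overline u$ is the reverse of $u$. One agent walks out along $u$ and returns. Each of the others follows the two copies of $u$ in two different ways.

Parking agents so that others can pass is familiar from pebble motion \cite{KMS}, and the nested words resemble the commutators of picture-hanging puzzles \cite{DDMMRP}. The zigzag paths in the proof of Theorem \ref{thm:digraph} are those of \cite{FV,BDJN}.

\section{Necessary Definitions}

A relation is \emph{pp-definable} in $\B$ if it is defined by an existentially quantified conjunction of atomic formulas. We say that $\B$ \emph{interprets} $\mathbb C$ if some pp-definable subset of $B$ has a map onto $C$ under which the preimages of equality and of the relations of $\mathbb C$ are pp-definable. Interpretations compose. Let $\A^c$ be $\A$ with all one-element unary relations added. We use the following known facts.
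\begin{enumerate}[(F1)]
\item A nonempty relation is pp-definable in $\A^c$ if and only if it is preserved by all idempotent polymorphisms of $\A$ \cite{BKW}.
\item If $\B$ interprets $\mathbb C$, then $\CSP(\mathbb C)$ reduces to $\CSP(\B)$ in logspace. If $\A$ is a core, then $\CSP(\A^c)$ reduces to $\CSP(\A)$ in logspace \cite{BKW,LT}.
\item $\CSP(\A)$ has bounded width if and only if the core of $\A$ has WNUs of all sufficiently large arities \cite{BK,LZ,MM}.
\item Components and paths in undirected graphs can be computed in logspace \cite{Reingold}.
\end{enumerate}

\begin{dfn}[system]
A \emph{system} is a finite forest whose vertices are divided into \emph{points} and \emph{cells}, with every edge joining a point to a cell. We view a cell as the nonempty set of its neighbours. Every cell has a \emph{label}, and no point lies in two cells with the same label. A point \emph{has} the labels of the cells that contain it.
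\end{dfn}

A walk $v_0,\dots,v_L$ of points \emph{follows} a word $w_1\cdots w_L$ if $v_{t-1}$ and $v_t$ lie in a common $w_t$-cell for every $t$. This is the cell of \emph{step} $t$. If $v_{t-1}=v_t$, the walk \emph{waits} on $w_t$. A word is \emph{good} if any three consecutive letters are distinct. To \emph{attach} the path $\ell_1\cdots\ell_n$ at a point $v_0$ is to add new points $v_1,\dots,v_n$ and cells $\{v_{i-1},v_i\}$ with labels $\ell_i$. An \emph{extension} of a system adds points and cells and leaves the old cells unchanged.

\paragraph{The base system}
Fix a core $\A=(A;R_1,\dots,R_n)$ and an integer $d\ge2$ that bounds the arities $d_j$ of the $R_j$. Put $S=A^d$ and $\sigma(s_1,\dots,s_d)=(s_2,\dots,s_d,s_1)$. The \emph{base system} has point set $S$. For each $a\in A$ it has a \emph{merge cell} $\{s\in S:s_1=a\}$ with label $\mu$. For each $s\in S$ it has a cell $\{s\}$ with its own label $\nu_s$. Later cells may reuse these labels, but they are not called merge cells.

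\begin{dfn}[clean system]
An extension of the base system is \emph{clean} if $s$ is the only point of $S$ with label $\nu_s$, for each $s\in S$, and
\begin{enumerate}
\item[(U)] two distinct points in a cell that is not a merge cell have no second label in common.
\end{enumerate}
\end{dfn}

\begin{dfn}[task]
A \emph{task} in a system is a nonempty finite set of \emph{agents}, partitioned into \emph{teams}. Each agent $m$ has a \emph{start} point $a_m$ and a \emph{goal} point $b_m$. The starts are distinct, and no two of them lie in a common cell other than a merge cell. The same holds for the goals.
\end{dfn}

\subsection{Main Procedures}\label{sec:procedure}

The procedure \textsc{Route} takes a clean system and a task. It returns an extension of the system, a word $w$, and for each agent a walk from its start to its goal that follows $w$. Let $\N_1$ be one team and let $\N'$ be the set of all other agents. Take new labels $e_1,e_2,e_3,e_4,o_1,o_2$, and new labels $c_m,f_m,f'_m,g_m,g'_m$ for each $m\in\N_1$.

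\paragraph{Step 1: the first team travels}
For $m\in\N_1$, attach the path $e_1e_2f_mf'_m$ at $a_m$, and call its second and fourth new points $\alpha_m$ and $\alpha_m^*$. Attach $e_4e_3g_mg'_m$ at $b_m$, and define $\beta_m$ and $\beta_m^*$ in the same way. Then take the agents of $\N_1$ in turn, and add a cell $\{\alpha_m,\beta_m\}$ with label $c_m$ if these two points are still in different components.

Let $r_m$ be the word of labels on the path from $\alpha_m$ to $\beta_m$, with one change. Where the path passes through a merge cell from $s$ to $s'$, replace the letter $\mu$ by $\nu_s\,\mu\,\nu_{s'}$, so that the traveller waits once at $s$ and once at $s'$. Put
\[
\pi=\Bigl(\prod_{m\in\N_1}f_mf'_m\Bigr)\;o_1o_2\;\Bigl(\prod_{m\in\N_1}f'_mf_m\,r_m\,g_mg'_m\Bigr)\;o_1o_2\;\Bigl(\prod_{m\in\N_1}g'_mg_m\Bigr).
\]
Agent $m$ begins $\pi$ at $\alpha_m$. During the three factors indexed by $m$ it goes to $\alpha_m^*$, then to $\beta_m^*$, and then to $\beta_m$. On all other letters it waits. Whenever it must wait at a point that lacks the required label, add a one-point cell with that label.

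If $\N'$ is empty, return $w=e_1e_2\,\pi\,e_3e_4$ with these walks, extended along the attached paths to $a_m$ and $b_m$.

\paragraph{Step 2: the recursive call}
For $m\in\N'$, attach the path $e_1e_2\pi$ at $a_m$ and call its last point $\alpha_m$. Attach $e_4e_3$ at $b_m$ and call its last point $\beta_m$. Add, as a new component, a path $o_1o_2$ from a point $\gamma_m$ to a point $\delta_m$. Replace $m$ by two agents in the team of $m$:
\[
m^+\text{ with start }\alpha_m\text{ and goal }\gamma_m,\qquad m^-\text{ with start }\beta_m\text{ and goal }\delta_m.
\]
These agents form a task with one team fewer. Apply \textsc{Route} to it, and let $u$ be the word returned.

\paragraph{Step 3: assembling the word}
For $m\in\N_1$, attach the path $u$ at $\beta_m$; we call it the \emph{hair} of $m$. Add one-point cells with labels $o_1$ and $o_2$ at its tip. Return
\[
w=e_1e_2\;\pi\;u\;o_1o_2\;\overline u\;e_3e_4 .
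\]
An agent $m\in\N_1$ reaches $\beta_m$ as in Step 1. It walks out along its hair, waits at the tip, returns, and goes on to $b_m$. An agent $m\in\N'$ follows its own path to $\alpha_m$ and then the walk of $m^+$. It crosses from $\gamma_m$ to $\delta_m$, follows the walk of $m^-$ backwards, and goes on to $b_m$.

\paragraph{The many-coloured tree}
Apply \textsc{Route} to the base system and the following task. Each $s\in S$ is an agent, forms a team by itself, and has start $s$ and goal $\sigma(s)$. Afterwards add one-point cells with new labels: a $\rho_0$-cell at every $s\in S$, and a $\rho_j$-cell at every $s$ with $(s_1,\dots,s_{d_j})\in R_j$. Let $\M$ be the structure whose elements are the resulting points and cells, with one relation
\[
E_\ell=\{(v,P): P\text{ is an $\ell$-cell and }v\in P\}
\]
for each label $\ell$. Both final targets are obtained from $\M$.

\subsection{Examples}\label{sec:examples}

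Suppose that two agents follow the good word $\ell_1\ell_2\ell_3$ along two disjoint paths with these labels. On the letter $\ell_2$ each may cross its cell or wait. If only one crosses, their points have the label sets $\{\ell_1,\ell_2\}$ and $\{\ell_2,\ell_3\}$. They can then follow no letter together except $\ell_2$. Agents that fall out of step are therefore stuck, and such positions put no real condition on a polymorphism.

Oriented paths behave differently. Any finitely many minimal oriented paths of the same height are homomorphic images of one such path \cite[Lemma 3.2]{Bulin}. So if colours are simply replaced by such paths, the union of all colours becomes definable, and with it distance in the tree. The extra vertex in Theorem \ref{thm:digraph} makes this common path define a complete bipartite relation instead.

For Corollary \ref{cor:linear}, take $A=\Z_p$ with the relations $x+y=z$ and $x=1$. This structure is a core. Its polymorphisms are the maps $\sum\lambda_ix_i$ with $\sum\lambda_i=1$, and such a map is a WNU exactly when all the $\lambda_i$ are equal. So a $k$-ary WNU exists exactly when $p\nmid k$. The corollary now follows from Theorems \ref{thm:tree} and \ref{thm:digraph} and (F3).

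\section{Proofs}

\textbf{Proof of Theorems \ref{thm:tree} and \ref{thm:digraph}.}
We may assume that $\A$ is a core. Call a structure $\B$ \emph{faithful} if
\begin{enumerate}[(a)]
\item $\B$ interprets $\A^c$;
\item $\CSP(\B)$ has a logspace Turing reduction to $\CSP(\A^c)$;
\item if $\A$ has a WNU of arity $k\ge3$, then so has $\B$.
\end{enumerate}
Lemma \ref{lem:M} shows that $\M$ is faithful. Lemmas \ref{lem:two} and \ref{lem:H} give faithful targets of the two required shapes. It remains to see that a faithful $\B$ represents $\A$.

Condition (i) follows from (a), (b) and (F2). By (c), a WNU of $\A$ gives a WNU of $\B$, and composing with a retraction gives one of the core of $\B$. Conversely, a WNU of that core gives a polymorphism of $\B$ that satisfies the WNU identities, except perhaps idempotence. By (a) this induces a polymorphism of $\A^c$ with the same identities, and every polymorphism of $\A^c$ is idempotent. So $\A$, $\B$ and the core of $\B$ have WNUs of the same arities $k\ge3$. This proves (ii), and (iii) follows from (F3). \qed

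\subsection{Correctness Proof for the Routing Procedure}

Write $w=w_1\cdots w_L$, and let $v_t(m)$ be the position of agent $m$ at time $t$. Points, cells and labels are \emph{old} if they occur in the input system, and \emph{new} otherwise. An agent is \emph{plain} at time $t$, where $0<t<L$, if it is at a new point whose labels in the returned system are exactly $w_t$ and $w_{t+1}$.

\begin{lemma}\label{lem:route}
\textsc{Route} returns a clean system, and the following hold.
\begin{enumerate}[(R1)]
\item The word $w$ is good, and $w_1,w_2,w_{L-1},w_L$ are four distinct new labels. Every new cell has at most two points, and every new point is visited by an agent. The only new cells containing old points are the $w_1$-cells $\{a_m,v_1(m)\}$ and the $w_L$-cells $\{v_{L-1}(m),b_m\}$.
\item At each time the agents are at distinct points.
\item All agents are plain at times $1$ and $L-1$. For $1<t<L$, the agents that fail to be plain at time $t-1$ or at time $t$ all belong to one team.
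\item Let $0<t,t'<L$. If two agents of different teams at time $t$ occupy the same two points as two agents of different teams at time $t'$, then $t=t'$.
\item If step $t$ of an agent goes through a merge cell from $s$ to $s'$, then $w_{t-1}=\nu_s$ and $w_{t+1}=\nu_{s'}$.
\end{enumerate}
\end{lemma}
\pf We use induction on the number of teams. No step creates a cycle, since we only attach paths and one-point cells, add components, and join different components.

\emph{Cleanliness and goodness in Step 1.}
During the whole procedure an old point gains only $e_1$, if it is a start, and $e_4$, if it is a goal. By the definition of a task, (U) remains true for old cells. The condition on the labels $\nu_s$ also remains true.

Consider the path attached at $a_m$, where $m\in\N_1$. Its first and third new points have the label sets $\{e_1,e_2\}$ and $\{f_m,f'_m\}$. The point $a_m$ lacks $e_2$. The labels of $\alpha_m$ are among $e_2,f_m,c_m$ and the $f_n,f'_n$ with $n\ne m$. No word $r_n$ contains any of the labels $f_m,f'_m,g_m,g'_m$, because these lie on dead ends. So $m$ never waits on these four labels, and $\alpha_m^*$ lacks $f_m$. This proves (U) along the path. The path at $b_m$ is symmetric, and $\alpha_m,\beta_m$ share no label except possibly $c_m$. Thus the system is clean after Step 1.

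Consecutive letters of $r_m$ label different cells at one point, so they differ. Suppose that $r_m$ has a factor $\ell\ell'\ell$. Both ends of the middle step then have the label $\ell$. By (U), that step is either a passage through a merge cell or one of the inserted waits. A passage is flanked by $\nu_s$ and $\nu_{s'}$ with $s\ne s'$. An inserted wait at $s$ is flanked by $\mu$ and the label of another cell at $s$. Both cases are impossible, so $r_m$ is good. It follows from the displayed formula that $e_1e_2\pi e_3e_4$ is good.

While an agent travels from $\alpha_m$ to $\beta_m$, its teammates are at starred points, which are not on its path. At all other times during $\pi$, each agent is on its own attached paths. So the agents of $\N_1$ never meet. If there is only one team, all the assertions now follow, (R4) being vacuous.

\emph{Cleanliness and goodness in Steps 2 and 3.}
A path labelled by a good word satisfies (U), and old points lack $e_2$ and $e_3$. So the system passed to the recursive call is clean. The new starts and goals meet the conditions for a task, and the induction hypothesis applies. Write $u=u_1\cdots u_K$. By (R1), the labels $u_1,u_2,u_{K-1},u_K$ do not occur before the call. Hence $w$ is good.

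For $m\in\N_1$, Step 3 gives $\beta_m$ the label $u_1$. No point that shared a cell with $\beta_m$ has this label, and $\beta_m$ lacks $u_2$. The point before the tip of the hair has the labels $u_{K-1}$ and $u_K$, so it lacks $o_1$ and $o_2$. The final system is therefore clean. The rest of (R1), and (R5), follow from the construction and induction.

\emph{Proof of (R2) and (R3).}
Call a time $0<t<L$ \emph{inner} if it is strictly inside the displayed factor $u$ or $\overline u$, and \emph{outer} otherwise. An inner time has a \emph{local time} in $\{1,\dots,K-1\}$, measured along $u$.

At an outer time, each agent of $\N'$ is at one of its own points created in Step 2. The agents of $\N_1$ never visit these points. At an inner time, the agents of $\N_1$ are on their own hairs, and the others are at distinct points off the hairs by induction. This proves (R2).

The agents of $\N'$ are plain at all outer times. Indeed, the recursive call adds $u_1$ at $\alpha_m$ and $\beta_m$, adds $u_K$ at $\gamma_m$ and $\delta_m$, and adds no label to any other point of Step 2. The agents of $\N_1$ are plain at times $1$ and $L-1$ and at all inner times. Step 3 changes no point created in the recursive call, so plainness in that call is retained. In particular, all agents are plain at local times $1$ and $K-1$. Thus, at a step with an outer end, only agents of $\N_1$ can fail to be plain. At a step between two inner times, (R3) holds by induction.

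\emph{Proof of (R4).}
Suppose that both times are outer. One of the two agents at time $t$ is in $\N'$, so it is at a point created in Step 2. Such a point is occupied at only one outer time. Hence $t=t'$.

Next, at an inner time, one of any two agents of different teams is at a point that is occupied at no outer time. Either one of them is in $\N_1$ and is in the interior of its hair, or one of them is plain in the recursive call and is at a point created there. So it is impossible that exactly one of $t,t'$ is inner.

Finally, suppose that both times are inner. If one of the two points is in the interior of a hair, it determines the local time. Otherwise all the agents involved are in $\N'$, and the local times are equal by induction. In both cases one of the two points is occupied at both times by agents of $\N'$. By (R2) for the recursive call, at the common local time this point belongs to a single agent $m^+$ or $m^-$. So $t$ and $t'$ lie in the same factor, $u$ or $\overline u$, and $t=t'$. \qed

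\subsection{Polymorphisms of the Many-Coloured Tree}

From now on $w$ and the walks $v_t(s)$, $s\in S$, are those used to build $\M$. The labels $\rho_j$ are added only at points of $S$, and only merge cells contain two such points. So (U) still holds, and plain agents remain plain.

The walks join $s$ to $\sigma(s)$, and the merge cells join tuples with the same first coordinate. Hence $S$ lies in one component. By (R1), $\M$ is a tree and every point has at least two labels. We also have:
\begin{enumerate}
\item[(W)] For $0<t<L$, the point $v_t(s)$ is the only point with label $w_{t+1}$ in the cell of step $t$ of agent $s$. It is also the only point with label $w_t$ in the cell of step $t+1$.
\end{enumerate}
This follows from (R5) for merge cells and from (U) for all other cells.

Put $X_t=\{v_t(s):s\in S\}$, so that $X_0=X_L=S$. By (R2), each $v_t$ is a bijection from $S$ to $X_t$. Every team is a single agent, so (R3) and (R4) show that any two of $X_0,\dots,X_{L-1}$ have at most one point in common.

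A tuple of points is \emph{essential} if its entries have at least two labels in common. It is \emph{coherent} if it is constant or all its entries lie in one $X_t$. Coherent tuples are essential. Two tuples $\bar x,\bar y$ are \emph{$\ell$-adjacent} if $x_i$ and $y_i$ lie in a common $\ell$-cell for every $i$.

Let $\phi$ be a $k$-ary idempotent polymorphism of $\A$, acting coordinatewise on $S$. Define $\hat\phi$ on coherent $k$-tuples by
\[
\hat\phi(x,\dots,x)=x,\qquad \hat\phi\bigl(v_t(s^1),\dots,v_t(s^k)\bigr)=v_t\bigl(\phi(s^1,\dots,s^k)\bigr).
\]
This is well defined. A nonconstant tuple determines $t$, apart from the choice between $0$ and $L$, and $\phi$ commutes with $\sigma$.

\begin{lemma}\label{lem:closure}
Let $\bar x$ and $\bar y$ be $\ell$-adjacent essential $k$-tuples, with $\bar x$ coherent. Then $\bar y$ is coherent, and $\hat\phi(\bar x)$ and $\hat\phi(\bar y)$ lie in a common $\ell$-cell.
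\end{lemma}
\pf Suppose that $\ell=\mu$ and $\bar x\in S^k$. Then $\bar y\in S^k$, and $x_i$ and $y_i$ have the same first coordinate for every $i$. So do the two values of $\hat\phi$. In any other case in which $\bar x$ is constant, $\bar y$ lies in a single cell that is not a merge cell. It is then constant by (U), and we are done.

So let $\bar x$ be nonconstant. If $\bar x\in S^k$ and $\ell=\rho_j$, then $\bar y=\bar x$. In this case $\hat\phi(\bar x)$ has the label $\rho_j$, since $\phi$ preserves $R_j$ (for $j=0$ there is nothing to check). The only remaining labels that distinct points of $S$ share are $w_1$ and $w_L$. If $\bar x$ lies in $X_t$ with $0<t<L$, then one of its entries belongs to a plain agent, so $\ell\in\{w_t,w_{t+1}\}$.

In all the remaining cases, therefore, there are a step $j$ and a nonconstant $\bar s\in S^k$ such that $\ell=w_j$ and both $x_i$ and $y_i$ lie in the cell of step $j$ of agent $s^i$. We claim that every essential tuple in the product of these cells is $v_{j-1}(\bar s)$ or $v_j(\bar s)$. The lemma follows from this, because $v_{j-1}(\phi(\bar s))$ and $v_j(\phi(\bar s))$ lie in a common $w_j$-cell.

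Let $1<j<L$. By (R3), some agent $s^i$ is plain at both times $j-1$ and $j$. Its two positions are distinct because $w$ is good, and by (R1) they make up its whole cell. So the second common label of an essential tuple must be $w_{j-1}$ or $w_{j+1}$. By (W), the tuple is then $v_{j-1}(\bar s)$ or $v_j(\bar s)$, respectively.

For $j=1$ the cells are $\{s^i,v_1(s^i)\}$. The point $v_1(s^i)$ has only the labels $w_1$ and $w_2$, and no point of $S$ has $w_2$. So an essential tuple cannot contain points of both kinds. The case $j=L$ is symmetric. \qed

\begin{lemma}\label{lem:extend}
The operation $\hat\phi$ extends to an idempotent polymorphism of $\M$ that sends tuples of points to points and tuples of cells to cells. If $k\ge3$ and $\phi$ is a WNU, then the extension is a WNU.
\end{lemma}
\pf Let $\bar x$ be essential but not coherent. Form a graph on $\{1,\dots,k\}$ by joining $i$ and $j$ when the pair $(x_i,x_j)$ is coherent. If this graph has exactly one isolated vertex $i$, put $\hat\phi(\bar x)=x_i$. Otherwise put $\hat\phi(\bar x)=x_1$.

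By Lemma \ref{lem:closure}, an essential tuple adjacent to $\bar x$ is not coherent. By the same lemma for pairs, it has the same graph, so the same coordinate is chosen. Hence any two $\ell$-adjacent essential tuples are sent into a common $\ell$-cell.

Let $\bar P$ be a tuple of $\ell$-cells. If $P_1\times\dots\times P_k$ contains an essential tuple $\bar x$, let $\hat\phi(\bar P)$ be the $\ell$-cell containing $\hat\phi(\bar x)$. We have just shown that this does not depend on $\bar x$. Otherwise let $\hat\phi(\bar P)$ be a fixed $\ell$-cell.

A tuple of points with exactly one common label $\ell$ lies in the product of a unique tuple $\bar P$ of $\ell$-cells. Send it to a representative point of $\hat\phi(\bar P)$, chosen once for each cell. The remaining tuples are isolated in $\M^k$. Send those consisting of points to a fixed point, and the others to a fixed cell. The result preserves every $E_\ell$. It is idempotent because constant tuples of points are essential.

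Now let $\phi$ be a WNU with $k\ge3$, and consider $(x,\dots,x,y)$ and its permutations. On coherent tuples the identities come from $\phi$. On the other essential tuples the value is always $y$. If a product $P\times\dots\times P\times Q$ of cells contains an essential tuple, then it contains one of the form $(x,\dots,x,y)$. So the identities pass to tuples of cells, and from there to the remaining tuples. \qed

\begin{lemma}\label{lem:M}
The tree $\M$ is faithful.
\end{lemma}
\pf Condition (c) is Lemma \ref{lem:extend}.

For (a), note that having the label $\ell$ and lying in a common $\ell$-cell are pp-definable. The label $\rho_0$ defines $S$, and together with $\nu_s$ it defines $\{s\}$. On $S$, the label $\mu$ defines equality of first coordinates. By (W) and induction on $t$, a walk from $s$ that follows $w$ is at $v_t(s)$ for all $t<L$. If it ends in $S$, it ends at $\sigma(s)$. So the graph of $\sigma$ is pp-definable.

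The map $s\mapsto s_1$ now interprets $\A^c$. The preimage of $R_j$ consists of the tuples $(x^1,\dots,x^{d_j})$ for which some $z$ with label $\rho_j$ has $x^i$ and $\sigma^{i-1}(z)$ in a common merge cell for all $i$.

For (b), take an input structure. Reject it if some element is both a tail and a head, or is the head of arcs with two different labels, or if it uses a label $\ell$ with $E_\ell=\emptyset$. Call two tails \emph{$\ell$-neighbours} if they lie in one component of the $\ell$-arcs. A point lies in at most one $\ell$-cell. So a homomorphism exists exactly when the tails have a \emph{valid} assignment: each tail receives a point that has all its labels, and $\ell$-neighbours receive points of a common $\ell$-cell. Tails with only one label do not restrict the others, and we discard them. We treat each component of the remaining neighbour graph separately.

Fix a tail $x_0$ of the component, and try each of the constantly many points $v$ as its value. For every tail $x$, find a path from $x_0$ to $x$ by (F4). Let $B_x$ be the set of values taken at $x$ by valid assignments of this path with $x_0\mapsto v$. One scan along the path computes $B_x$. If some $B_x$ is empty, the value $v$ fails.

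Otherwise choose one assignment of the path for each element of $B_x$. Together they form a sequence of adjacent essential tuples that begins with a constant tuple. By Lemma \ref{lem:closure}, the last tuple is coherent. So $B_x$ is a singleton or a subset of some $X_t$. Identify it with a subset of $S$, arbitrarily in the first case and through $v_t$ in the second.

We must decide whether there are values in the lists $B_x$ that put $\ell$-neighbours in common $\ell$-cells. The lists, and these binary constraints between them, are pp-definable in $\M^c$. So they are preserved by every $\hat\phi$ of Lemma \ref{lem:extend}. Under our identifications $\hat\phi$ acts on each list as $\phi$. The lists and constraints therefore become relations on $A$, of arities $d$ and $2d$, that are preserved by all idempotent polymorphisms of $\A$. If one of them is empty, $v$ fails. Only finitely many such relations exist, so (F1) turns the question into one instance of $\CSP(\A^c)$, computable in logspace. \qed

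\subsection{Two Colours}

Number the labels of $\M$ as $1,\dots,q$. Let $T$ have the vertices $(v,i)$, where $v$ is an element of $\M$ and $1\le i\le q$. We call $i$ the \emph{height}. The red arcs are $(v,i)\to(v,i+1)$ for $i<q$. The blue arcs are $(v,\ell)\to(P,\ell)$ for $(v,P)\in E_\ell$. Each vertex of the tree $\M$ has become a path and each edge has remained a single edge, so $T$ is an oriented tree.

\begin{lemma}\label{lem:two}
The two-coloured tree $T$ is faithful.
\end{lemma}
\pf The vertices of height one are the initial vertices of red directed paths with $q$ vertices. Two such paths, with a blue arc between their $\ell$-th vertices, define $E_\ell$. So $T$ interprets $\M$, which gives (a).

A connected input has at most $q$ height functions into $\{1,\dots,q\}$ that increase by one along red arcs and are constant along blue arcs. They can be computed in logspace. Fix one. Contract the red components, and turn each blue arc at height $\ell$ into an $E_\ell$-constraint. Homomorphisms to $T$ with the given heights correspond exactly to homomorphisms of the resulting structure to $\M$. This gives (b).

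For (c), let $\hat\phi$ be a WNU of $\M$. Send $((v_1,i),\dots,(v_k,i))$ to $(\hat\phi(\bar v),i)$. If the heights in a tuple are not all equal, use the following \emph{projection rule}. When all heights but one are equal, return the exceptional entry; otherwise return the first entry. Differences of heights are constant along arcs of $T^k$, so the same coordinate is chosen at both ends of an arc. The result is a WNU of $T$. \qed

\subsection{One Colour and One More Vertex}

Put $h=q+3$. For $0\le\ell\le q$, define an oriented path $Q_\ell$ through vertices $x_0,\dots,x_h$ as follows. If $1\le j\le q$ and $j\ne\ell$, join $x_j$ to $x_{j+1}$ by the zigzag
\[
x_j\to y_{j+1}\leftarrow z_j\to x_{j+1}.
\]
For every other $j<h$, use the single arc $x_j\to x_{j+1}$. The subscript of a vertex is its \emph{level}.

To build $H$, replace each pair $(v,P)\in E_\ell$ of $\M$ by a copy of $Q_\ell$ from $v$ to $P$. Add a vertex $c$ with an arc to every cell. Join every point $v$ to $c$ by a \emph{leg}, which is a copy of the part of $Q_0$ from $x_0$ to $x_{h-1}$. Then $H-c$ is a subdivision of $\M$ with pendant paths, so it is an oriented tree. Every arc of $H$ raises the level by one.

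Let $G$ be a digraph with levels in $\{0,\dots,h\}$ in which every arc raises the level by one. Write $G[i,j]$ for its subgraph on levels $i,\dots,j$. For $1\le j\le q$, a \emph{mark at $j$} is an arc from level $j$ to level $j+1$ whose tail has an in-neighbour and whose head has an out-neighbour. Level-preserving homomorphisms send marks to marks. In $H$, marks at $\ell$ occur only in the copies of $Q_\ell$.

For a vertex $a$ of $G$ at level $j$, define $\kappa_\ell(a)\in Q_\ell$ by the first of these rules that applies:
\[
\kappa_\ell(a)=\begin{cases}
z_j&\text{if $a$ has no in-neighbour and $z_j$ exists in $Q_\ell$,}\\
y_j&\text{if $a$ has no out-neighbour and $y_j$ exists in $Q_\ell$,}\\
x_j&\text{otherwise.}
\end{cases}
\]
An arc leaving level $j$ has its tail sent to $x_j$ or $z_j$, and its head sent to $x_{j+1}$ or $y_{j+1}$. The only possible non-arc among these pairs is $(x_j,x_{j+1})$ at a zigzag. Hence
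\begin{equation}\label{eq:kappa}
\text{$\kappa_\ell$ preserves every arc of $G$ except the marks at levels other than $\ell$.}
\end{equation}

\begin{lemma}\label{lem:H}
The digraph $H$ is faithful.
\end{lemma}
\pf Let $\ell\ge1$. A homomorphism $Q_\ell\to H$ preserves levels. The interior of $Q_\ell$ is connected and contains a mark at $\ell$, so it is sent into the interior of one copy of $Q_\ell$. Thus $Q_\ell$ defines $E_\ell$ in $H$. The interpretation in Lemma \ref{lem:M} uses only these relations, which gives (a).

For (b), a connected input $G$ has at most $h+1$ level functions into $\{0,\dots,h\}$. For each of them we build an instance of $\CSP(\M)$. Start with the vertices of levels $0$ and $h$ as variables, and treat each component $C$ of $G[1,h-1]$ as follows.
\begin{itemize}
\item If $C$ has marks at two different levels, reject this level function.
\item If $C$ has a mark at $\ell$ and none elsewhere, add new variables $a_C,b_C$ and the constraint $E_\ell(a_C,b_C)$. Identify the neighbours of $C$ on level $0$ with $a_C$, and those on level $h$ with $b_C$.
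\item If $C$ has no marks, then for each component of $C[1,h-2]$ identify all its neighbours on level $0$.
\end{itemize}
These conditions are necessary. A marked component must be sent into one copy of $Q_\ell$, and every component of $H[1,h-2]$ has just one neighbour on level $0$.

Conversely, take a solution. We may assume that the variables of level $0$ receive points and those of level $h$ receive cells. Send a marked component by $\kappa_\ell$ into the copy of $Q_\ell$ selected by $a_C$ and $b_C$. In an unmarked component $C$, send level $h-1$ to $c$. Send each component of $C[1,h-2]$ by $\kappa_0$ into the leg of the point given to its neighbours on level $0$, or into any leg if it has none. By \eqref{eq:kappa}, and because $c$ has an arc to every cell, this is a homomorphism. The construction takes logspace by (F4).

For (c), let $\hat\phi$ be the WNU of Lemma \ref{lem:extend}. On tuples whose levels are not all equal, use the projection rule from Lemma \ref{lem:two}. The other tuples form a union $G$ of components of $H^k$, which has levels. On levels $0$ and $h$ of $G$ use $\hat\phi$. Let $\bar a$ be at a level $j$ with $0<j<h$.
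\begin{itemize}
\item Suppose that, for one $\ell\ge1$, every $a_i$ lies on a copy of $Q_\ell$, say from $v_i$ to $P_i$. Send $\bar a$ to $\kappa_\ell(\bar a)$ in the copy of $Q_\ell$ from $\hat\phi(\bar v)$ to $\hat\phi(\bar P)$. This copy exists because $\hat\phi$ preserves $E_\ell$.
\item Otherwise, if $j=h-1$, send $\bar a$ to $c$. If $j<h-1$, let $v_i$ be the point at which the path or leg containing $a_i$ begins, and send $\bar a$ to $\kappa_0(\bar a)$ in the leg of $\hat\phi(\bar v)$.
\end{itemize}
The case that applies is constant on each component of $G[1,h-1]$, and in the first case so is the chosen copy. In the second case the chosen leg is constant on each component of $G[1,h-2]$. A mark of $G$ is a mark in every coordinate. So the first case has marks only at $\ell$, and the second has none. By \eqref{eq:kappa} we obtain a polymorphism.

It fixes constant tuples, since $\kappa_\ell$ is the identity on $Q_\ell$. Permuting the entries of a tuple changes neither the case nor the value of $\kappa_\ell$. Hence the WNU identities follow from those of $\hat\phi$. \qed

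\subsection{The Degree of the Target}

\textbf{Proof of Theorem \ref{thm:degree}.}
We use a result of Zhuk \cite[Lemmas 4.5 and 4.11]{ZhukStrong}. Suppose that a finite idempotent algebra has a WNU term operation, but none of arity $k\ge3$. Then there are a prime $p\mid k$, a subalgebra $D$, and a homomorphism $\theta$ from $D$ onto an algebra on $\Z_p^r$, $r\ge1$, that has $x-y+z$ as a term operation. Moreover, the relation
\[
R=\{(a_1,a_2,a_3,a_4)\in D^4:\theta(a_1)+\theta(a_2)=\theta(a_3)+\theta(a_4)\}
\]
is invariant. Apply this to the idempotent polymorphisms of $\B$. It suffices to show that $p\le\Delta$.

By (F1), $R$ has a pp-definition in $\B^c$ with free variables $x_1,\dots,x_4$. Eliminate equalities by identifying variables. Every projection of $R$ to three coordinates is $D^3$, but $R\ne D^4$. So the four free variables remain distinct and lie in one connected component of the formula. Keep only this component. Order its variables, starting with $x_1$, so that each later variable is adjacent to an earlier one.

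The solutions with a fixed value in $D$ at $x_1$ form an algebra, on which the homomorphism $g\mapsto\theta(g(x_2))$ is not constant. Let $W$ be a minimal subalgebra on which it is not constant. The image of $W$ is closed under $x-y+z$, so it has at least $p$ elements.

The first variable that is not constant on $W$ is adjacent to a constant one, so it takes at most $\Delta$ values. By idempotence, each of these values determines a proper subalgebra of $W$. By minimality, each such subalgebra has a one-element image. Thus $p\le\Delta$.

Finally, a target as in Corollary \ref{cor:linear} has a WNU but none of arity $p^2$. So it has a vertex of degree at least $p$. \qed

\end{document}
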